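# Privacy against a Hypothesis Testing Adversary When the Hypothesis Can Switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A management unit (MU) that hides which of two distributions generates an i.i.d. sequence need not be told the hypothesis, because it can learn it. We study how far this principle extends when the hypothesis may switch once, at an unknown time. The distributions $P_0\ne P_1$ have full support on a finite alphabet. Let $s^*$ be the least average distortion at which a hypothesis-aware MU can make the adversary's advantage vanish. Let $s(L)$ be the same quantity for a hypothesis-unaware MU with unlimited memory that sees $L$ slots ahead. A single-letter formula is given for $s(0)$. Whenever $s^*$ exceeds the distortion that is unavoidable without privacy, it is shown that $s(L)>s^*$ for every $L$ and that
$$e^{-LD_{\min}-o(L)}\le s(L)-s^*\le e^{-LD_{1/2}+o(L)}.$$
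Here $D_{\min}$ is the smaller of the two Kullback-Leibler divergences between $P_0$ and $P_1$, and $D_{1/2}$ is their Rényi divergence of order $1/2$. Both ends are attained. The exponent is $D_{\min}$ for every metric distortion. It is $D_{1/2}$ for $|x-y|^p$ with $p>1$, provided the output alphabet contains the midpoints of the data alphabet. The upper bounds are achieved with perfect privacy. Finally, in the smart meter problem, where supply cannot exceed demand, neither memory nor lookahead lowers the required renewable energy rate.

## I. Introduction

A device that reports data continuously also reveals the behavior behind the data. Li, Oechtering, and Gündüz [1] model this behavior as a binary hypothesis that selects the distribution of an i.i.d. sequence. An MU distorts the sequence online, and an informed adversary (AD) tests the hypothesis. A main conclusion of [1, Theorems 3 and 6] is that memory can replace knowledge: the best hypothesis-unaware policy with memory has error exponents at least as favorable as those of the best memoryless hypothesis-aware policy. The MU learns the hypothesis in a short initial phase and then acts as if it had been told.

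Behaviors such as presence at home change, however, and the time of a change is itself sensitive. An aware MU hides a change at no extra cost. An unaware MU notices it late, and its outputs in the meantime can reveal it. We show that a single possible switch defeats the learning argument, and we quantify the lookahead, or equivalently the reporting delay, that repairs it.

The aware benchmark is an optimal transport problem of the kind used for source distinguishability in [2]. The gap between mechanisms that observe the secret and mechanisms that observe only the data is studied for one-shot release in [3], [4]. Perfect privacy of individual samples is treated in [5], and of part of a Markov sequence in [6]. Change points have also been considered. In [7], memoryless channels hide the post-change distribution from an AD who knows the change time. In [8], a controller reduces the statistical difference between the two regimes of a stochastic system. The variance of change-time estimators is bounded in [9], and causal mechanisms that hide occupancy are trained from data in [10]. Our problem differs in three respects: i) the MU knows neither the regime nor the change time; ii) we optimize over all policies with memory and a given lookahead; iii) the advantage of every test must vanish. We are not aware of earlier bounds on the value of lookahead in this setting.

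For full-support distributions on a finite alphabet, we find the exact distortion threshold of online policies (Theorem 1). If privacy has any distortion cost for an aware MU, then no finite lookahead reaches the aware threshold (Theorem 2). With recurring switches, the AD then obtains a positive Neyman-Pearson exponent at that threshold, for type I error bounds close to one (Theorem 4). This reverses the comparison in [1]. Our main result is that the gap decays exponentially in the lookahead. We determine the exponent exactly for metric distortions, and for $|x-y|^p$ with $p>1$ when midpoints are available as outputs (Theorems 2, 3 and 5, Corollary 1). We then apply the model to smart meters (Theorem 6).

The main difficulty is in the construction. Every detector with a finite window sometimes misses a switch. The resulting leakage does not shrink as the horizon grows, so it must be canceled exactly, for all switch times at once. We do this by adding signed corrections to the conditional law of the output. The bookkeeping follows the cluster expansions of statistical mechanics [11], and the positivity argument is modeled on inductions for hard-core gases [12]. Our detection threshold uses a statistic of Shiryaev-Roberts type [13], and the learning phase comes from [1].

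Logarithms are natural. We write $\mathrm D$ for Kullback-Leibler divergence, $\mathrm D_\tau$ for Rényi divergence of order $\tau$, and $\mathrm{TV}$ for total variation distance. The output law of a kernel $W$ with input law $P$ is $PW$. The log-likelihood ratio of a string $z$ is $\imath(z)=\sum_i\log(P_1(z_i)/P_0(z_i))$.

## II. System Model

The data alphabet $\mathcal X$ and the observation alphabet $\mathcal Y$ are finite. Under hypothesis $h_j$ the data distribution is $P_j$. Throughout, $P_0\ne P_1$ and both have full support. A *schedule* $\sigma\in\{0,1\}^n$ gives the hypothesis in each slot. Given $\sigma$, the data are independent, with $X_i\sim P_{\sigma_i}$. Let $\mathcal S_n$ be the set of schedules with at most one switch, in either direction.

A hypothesis-unaware *policy with lookahead $L$* is a kernel from $\mathcal X^n$ to $\mathcal Y^n$ under which, for each $i$, the law of $Y^i$ depends only on the first $\min(i+L,n)$ inputs. The case $L=0$ is the hypothesis-unaware policy with memory of [1]. For a distortion measure $d:\mathcal X\times\mathcal Y\to[0,d_{\max}]$, we require
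$$\mathrm E\Big[\frac1n\sum_{i=1}^n d(X_i,Y_i)\,\Big|\,\sigma\Big]\le s\qquad\text{for all }\sigma\in\mathcal S_n.\tag{1}$$

The AD knows the policy. Its *advantage* is
$$\max_{\sigma,\sigma'\in\mathcal S_n}\mathrm{TV}(p_{Y^n|\sigma},p_{Y^n|\sigma'}).$$
The advantage vanishes exactly when, for equal priors, the minimal error probability tends to $1/2$ uniformly over pairs of schedules. Zero advantage is *perfect privacy*. Let $s(L)$ be the infimum of all $s$ for which there are policies with lookahead $L$ that satisfy (1) for all large $n$ and whose advantage tends to zero.

Write $d_j(W)$ for the expected distortion per output symbol of a kernel $W$ with i.i.d. $P_j$ inputs. The aware benchmark is
$$s^*\triangleq\min\Big\{\max_j d_j(W_j):\ P_0W_0=P_1W_1\Big\},\tag{2}$$
where $W_0,W_1$ are kernels from $\mathcal X$ to $\mathcal Y$. An aware MU attains $s^*$ with perfect privacy by applying $W_{\sigma_i}$ in slot $i$. It cannot do better, as follows by averaging its single-slot kernels under the two constant schedules. If switches are excluded, a learning phase lets an unaware online MU approach $s^*$ as well.

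Let $d_{\min}(x)=\min_y d(x,y)$. The distortion that is unavoidable without privacy is $s_{\min}=\max_j\mathrm E_{P_j}[d_{\min}(X)]$. Finally, put
$$D_{\min}\triangleq\min\{\mathrm D(P_0\|P_1),\mathrm D(P_1\|P_0)\},\qquad D_{1/2}\triangleq-2\log\sum_x\sqrt{P_0(x)P_1(x)}.$$
Jensen's inequality gives $0<D_{1/2}<D_{\min}$.

## III. Limits of Hypothesis-Unaware Data Management

Our lower bounds come from a finite linear program. A *window pair* consists of kernels $J_0,J_1$ from $\mathcal X^{\ell+L}$ to $\mathcal Y^\ell$ such that the four laws $P_i^{\ell+L}J_j$, $i,j\in\{0,1\}$, coincide. Distortion is measured against the first $\ell$ inputs. Let $\underline s(L,\ell)$ be the minimum of $\max_jd_j(J_j)$ over window pairs.

**Lemma 1.** For all $L\ge0$ and $\ell\ge1$, we have $s^*\le\underline s(L,\ell)\le s(L)$.

*Proof.* Given a window pair, let $W_j$ be the conditional law of $Y_i$ given $X_i$ under $P_j^{\ell+L}$ and $J_j$, averaged over $i\le\ell$. This pair is feasible in (2) and has the same distortions, which proves the first inequality.

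For the second, take a policy satisfying (1) and put $n'=n-\ell-L+1$. For $k\le n'$, let $J_j^{(k)}$ be the conditional law of $Y_k^{k+\ell-1}$ given $X_k^{k+\ell+L-1}$ when $X^{k-1}\sim P_j^{k-1}$. Later inputs are irrelevant. The law $P_i^{\ell+L}J_j^{(k)}$ is a marginal of the output under the schedule that equals $j$ before slot $k$ and $i$ from then on. Hence the four laws are within the advantage of one another.

Average the kernels over $k$. Their distortions are then at most $sn/n'$. If the advantage vanishes, any subsequential limit is a window pair with distortions at most $s$. ∎

### A. Online Policy with Memory

**Theorem 1.** We have
$$s(0)=\min\Big\{\max_jd_j(V_j):\ P_0V_0=P_1V_0=P_0V_1=P_1V_1\Big\},$$
where $V_0,V_1$ are kernels from $\mathcal X$ to $\mathcal Y$.

*Proof.* The right side is $\underline s(0,1)$, so Lemma 1 gives the lower bound.

For the upper bound, divide time into frames of $\lceil\sqrt n\,\rceil$ slots. In the first $\lceil n^{1/4}\rceil$ slots of each frame, output a fixed symbol and form the maximum likelihood estimate $\hat\jmath$ of the hypothesis. Apply $V_{\hat\jmath}$ in the rest of the frame. These outputs are i.i.d. with the same law for every schedule and either value of $\hat\jmath$. The learning slots, the estimation errors, the frame containing the switch, and an incomplete last frame add $o(1)$ to the distortion. ∎

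**Remark 1.** If $|\mathcal X|=2$, then $P_0V=P_1V$ forces $V(\cdot|x)$ to be independent of $x$. An online MU with unlimited memory then does no better than one that ignores the data.

### B. Policy with Lookahead

**Theorem 2.** If $s^*>s_{\min}$, then there is a constant $C$ such that, for all $L\ge0$,
$$s(L)-s^*\ge\underline s(L,1)-s^*\ge\exp\big(-LD_{\min}-C\sqrt{L+1}\big).$$

*Proof.* Linear programming duality for (2) gives weights $\lambda_0,\lambda_1\ge0$ with sum one and a function $\varphi$ on $\mathcal Y$ such that $s^*=\mathrm E_{P_0}f_0+\mathrm E_{P_1}f_1$, where
$$f_0(x)=\min_y\{\lambda_0d(x,y)-\varphi(y)\},\qquad f_1(x)=\min_y\{\lambda_1d(x,y)+\varphi(y)\}.$$
Define the nonnegative slacks $e_0=\lambda_0d-\varphi-f_0$ and $e_1=\lambda_1d+\varphi-f_1$. Every feasible pair in (2) satisfies
$$\mathrm E_{P_0,W_0}[e_0]+\mathrm E_{P_1,W_1}[e_1]=\lambda_0d_0(W_0)+\lambda_1d_1(W_1)-s^*.\tag{3}$$

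Let $y^\circ(x)$ attain $d_{\min}(x)$. Both weights are positive. For example, if $\lambda_1=0$, let $W_0$ be the map $y^\circ$ and let $W_1(\cdot|x)=P_0W_0$. Then (3) gives $s^*\le s_{\min}$, a contradiction. Evaluating the minima at $y^\circ(x)$ yields
$$\begin{aligned}e_0(x,y)&\ge\varphi(y^\circ(x))-\varphi(y),\\ e_1(x,y)&\ge\lambda_1\big(d(x,y)-d_{\min}(x)\big)+\varphi(y)-\varphi(y^\circ(x)).\end{aligned}\tag{4}$$

Take an optimal window pair with $\ell=1$, and let $\delta=\underline s(L,1)-s^*$. Obtain $W_j$ from $J_j$ by averaging the last $L$ inputs under $P_j^L$. Obtain $W'$ from $J_0$ by averaging them under $P_1^L$. Then $P_0W_0=P_1W_1=P_1W'$.

By (3), both expected slacks are at most $\delta$, and $\lambda_1d_1(W_1)\ge\lambda_1s^*-\delta$. Average the first line of (4) under $(P_1,W')$ and the second under $(P_1,W_1)$, and add. The terms in $\varphi$ cancel, leaving
$$\mathrm E_{P_1,W'}[e_0]\ge c-2\delta,\qquad c\triangleq\lambda_1(s^*-s_{\min})>0.$$

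Thus the function $\Psi(x^{L+1})=\sum_yJ_0(y|x^{L+1})e_0(x_1,y)$ has mean at most $\delta$ under $P_0^{L+1}$ and at least $c-2\delta$ under $P_1^{L+1}$. For any $a$, a change of measure gives
$$c-2\delta\le e^a\delta+\|e_0\|_\infty\,P_1^{L+1}\{\imath>a\}.$$
Choose $a=(L+1)\mathrm D(P_1\|P_0)+C_1\sqrt{L+1}$. For a large constant $C_1$, Chebyshev's inequality makes the last term at most $c/2$. Hence $\delta\ge c/(4+2e^a)$. Exchanging the hypotheses gives the same bound with $\mathrm D(P_0\|P_1)$. ∎

The bound can be strengthened when the optimal aware policy discloses the data. Call the problem *recoverable* if there is a map $\xi:\mathcal Y\to\mathcal X$ such that every optimal pair in (2) has $X=\xi(Y)$ almost surely under $(P_0,W_0)$.

**Theorem 3.** If the problem is recoverable, then there are constants $c,C>0$ such that, for all $L\ge1$,
$$s(L)-s^*\ge c\,L^{-C}e^{-LD_{1/2}}.$$

*Proof.* Consider the polytope of triples $(W_0,W_1,t)$ with $P_0W_0=P_1W_1$ and $\max_jd_j(W_j)\le t\le d_{\max}$. The probability of $X\neq\xi(Y)$ under $(P_0,W_0)$ is affine on this polytope and vanishes at the vertices with $t=s^*$. It is therefore at most $C_1(t-s^*)$ for some constant $C_1$, first at all vertices and then everywhere.

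Let $B\subset\mathcal X^L$ be a type class whose type is within $O(1/L)$ of the distribution proportional to $\sqrt{P_0P_1}$. Let $A_\ell\subset\mathcal X^\ell$ be a type class whose type is within $O(1/\ell)$ of $P_1$. We omit the exponents of product measures. A type class of length $k$ and type $R$ has $P$-probability at least $(k+1)^{-|\mathcal X|}e^{-k\mathrm D(R\|P)}$ [14, Theorem 11.1.4]. Hence
$$P_0(B)P_1(B)\ge e^{-LD_{1/2}}/\mathrm{poly}(L),\qquad P_1(A_\ell)\ge1/\mathrm{poly}(\ell).$$

The likelihood ratio is constant on $A_\ell$, with value $\Lambda_\ell=\exp(\ell\,\mathrm D(P_1\|P_0)+O(1))$. Choose the least $\ell\ge 1$ with $\Lambda_\ell\ge2/P_1(B)$, and write $A=A_\ell$. Then $\ell=O(L)$ and $\Lambda_\ell\le C_2/P_1(B)$.

Take an optimal window pair, and let $\delta=\underline s(L,\ell)-s^*$. Let $p_e$ be the probability that $\xi(Y_i)\ne X_i$ for some $i\le\ell$ when $J_0$ has i.i.d. $P_0$ inputs. The first paragraph, applied to the averaged kernels of Lemma 1, gives $p_e\le\ell C_1\delta$.

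Consider the output event $\{(\xi(Y_1),\dots,\xi(Y_\ell))\in A\}$ under $J_0$. With $P_0$ inputs, its probability is at most
$$P_0(A)+p_e\le\tfrac12P_1(A)P_1(B)+p_e.$$
The likelihood ratio on $A\times B$ is at most $C_2/P_0(B)$. So with $P_1$ inputs, its probability is at least
$$P_1(A)P_1(B)-C_2p_e/P_0(B).$$
The two probabilities are equal. Therefore $p_e\ge P_1(A)P_0(B)P_1(B)/(2+2C_2)$, and Lemma 1 completes the proof. ∎

### C. Recurring Switches and a Neyman-Pearson Adversary

When switches recur, the local leakage accumulates into an error exponent.

**Theorem 4.** Suppose $s<\underline s(L,\ell)$ for some $\ell$. There are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $n$ be a multiple of $N$, and let a policy with lookahead $L$ have average distortion at most $s$ under every schedule with at most $2n/N$ switches. Then some two such schedules admit a test with type I probability of error at most $1-c/\log N$ and type II probability of error at most $e^{-cn/N}$.

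*Proof.* By the minimax theorem and continuity, there are positive weights $\lambda_0,\lambda_1$ with sum one and $s'>s$ such that every window pair has $\sum_j\lambda_jd_j(J_j)>s'$. By compactness, there is $\gamma>0$ such that any two kernels with $\sum_j\lambda_jd_j(J_j)\le s'$ have two of their four output laws at distance at least $\gamma$.

Put $N'=N-\ell-L+1$. Choose $\beta\in(0,1/2)$ and $N_0$ so that $(1-\beta)(N'/N)s'\ge s$ for $N\ge N_0$. Give each frame $f$ of $N$ slots an independent label $\Theta_f$, as follows.

- With probability $(1-\beta)\lambda_j$, the label is $(j,\infty)$ and the frame is constantly $j$.
- With probability $\beta\lambda_j/N'$, the label is $(j,k)$, where $1\le k\le N'$. The frame is $j$ before position $k$ and $1-j$ from then on.

Construct $J_j$ as in Lemma 1, averaging over frames and over positions $k\le N'$. Earlier frames are drawn at random, and the current frame is $j$ before position $k$. The distortion constraint gives
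$$s\ge(1-\beta)(N'/N)\sum_j\lambda_jd_j(J_j).$$
So one of the four output laws is at distance at least $\gamma/2$ from the corresponding average of unconditional window laws.

The four laws are averages of window laws conditioned on $\Theta_f=(j,\infty)$ or on $\Theta_f=(j,k)$. Convexity and Pinsker's inequality therefore show that the average of $I(\Theta_f;Y^n)$ over frames is at least $2c_1$, where $c_1=\beta\gamma^2\min_j\lambda_j/4$. Since the labels are independent, $I(\Theta;Y^n)\ge2c_1n/N$.

The information density is at most $-\log p(\Theta)\le(n/N)\log(C_3N)$, where $C_3=1/(\beta\min_j\lambda_j)$. It is therefore at least $c_1n/N$ with probability at least $c_1/\log(C_3N)$. Choose a value $\theta$ for which the conditional probability is at least this large, and accept $\theta$ on
$$\{y^n:\ p(y^n|\theta)\ge e^{c_1n/N}p(y^n)\}.$$
This set has unconditional probability at most $e^{-c_1n/N}$. The same bound thus holds under some value $\theta'$. ∎

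**Remark 2.** If $s^*>s_{\min}$, then Theorem 4 applies at $s=s^*$ for every $L$, by Theorem 2. At this distortion the memoryless aware policy is perfectly private for all schedules.

## IV. Privacy-Preserving Data Management with Lookahead

We group the slots into blocks of length $b$ and let the MU look $m$ blocks ahead. Let $\Gamma>1$ be the largest of the ratios $P_0(x)/P_1(x)$ and $P_1(x)/P_0(x)$, and put $\varepsilon=\Gamma^{-2b}/2$. Fix a function $g$ on $\mathcal X$ with $\mathrm E_{P_0}g=0$ and $\mathrm E_{P_1}g=1$. The following result, proved in the appendix, handles switches in one direction.

**Proposition 1.** Let $m\ge1$ and $b\ge b_0(m,P_0,P_1)$. Let $W$ be a kernel from $\mathcal X^b$ to $\mathcal Y^b$, and let $Q=P_0^bW$. For every $T$ there is a kernel from $T+m$ input blocks to $T$ output blocks with the following properties.

(a) The law of the first $t$ output blocks depends only on the first $t+m$ input blocks.

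(b) The output law is exactly $Q^T$ under every schedule $0\cdots01\cdots1$, including the two constant ones.

(c) Under the all-zero schedule, the distortion per slot is at most $d_0(W)+\mu d_{\max}$, where $\mu=\varepsilon^{-3}e^{-mbD_{1/2}}$.

(d) If $P_1^bW\le3Q$, then for every $\tau\in(0,1)$, (c) also holds with
$$\mu=\varepsilon^m+\varepsilon^{-2/(1-\tau)}e^{-mb\mathrm D_\tau(P_1\|P_0)}.$$

We call $d$ a *metric distortion* if $\mathcal X\subseteq\mathcal Y$ and $d$ is the restriction of a metric on $\mathcal Y$. In this case optimal block kernels can be chosen to satisfy the condition in (d).

**Lemma 2.** For a metric distortion, $s^*>s_{\min}=0$. Moreover, for every $b$ there are block kernels $W_0,W_1$ with $P_0^bW_0=P_1^bW_1=Q$, $d_j(W_j)\le s^*$, and $P_{1-j}^bW_j\le3Q$ for $j=0,1$.

*Proof.* Let $w>0$ be the optimal transport cost between $P_0$ and $P_1$. Couple the two inputs of a feasible pair in (2) through their common output. The triangle inequality gives $s^*\ge w/2$.

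For a metric cost, the optimal transport cost depends only on the difference of the two measures [15, Corollary 1.16]. Hence there is a coupling $(U,V)$ of $P_0^b$ and $P_1^b$, of total cost at most $bw$, that leaves their common mass in place. In particular, $U\ne V$ implies $\imath(U)<0<\imath(V)$.

Let $Y$ equal $U$ or $V$ according to a fair coin, and let $W_0,W_1$ be the laws of $Y$ given $U$ and given $V$. Then $Q=(P_0^b+P_1^b)/2$ and $d_j(W_j)\le w/2\le s^*$. Splitting according to whether $Y=U$ gives
$$(P_1^bW_0)(y)=\mathrm E\big[e^{\imath(U)}\mathbf 1\{Y=y\}\big]\le P_1^b(y)+Q(y)\le3Q(y).$$
The argument for $W_1$ is symmetric. ∎

**Theorem 5.** For every distortion measure,
$$s(L)-s^*\le e^{-LD_{1/2}+o(L)}.$$
For a metric distortion,
$$s(L)-s^*\le e^{-LD_{\min}+o(L)}.$$
Both bounds remain valid if perfect privacy is required for all large $n$.

*Proof.* Fix $m$, take $L$ large, and let $b=\lfloor L/(m+1)\rfloor$. Let $W_0,W_1$ be the $b$-fold products of an optimal pair in (2). For a metric distortion, use Lemma 2 instead. Let $Q$ be their common output law and $Q_{\min}$ its least positive value.

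Proposition 1 gives a kernel $K_0$ for switches from 0 to 1. With the hypotheses exchanged, it gives a kernel $K_1$ for switches from 1 to 0. Both have lookahead at most $(m+1)b-1\le L$. Let $\mu$ be the larger of their two bounds.

A frame consists of $\lceil\sqrt T\,\rceil$ learning slots followed by a body of $T+m$ blocks. The MU outputs a fixed symbol in the learning slots and in the last $m$ blocks. There are at most $\nu=2(T+m)b$ frame schedules whose only switch is inside the body.

*Bounding the densities.* Under each such schedule, the densities of the first $t$ outputs of $K_j$ with respect to $Q^t$ form a nonnegative $Q$-martingale with mean one. Let $K_j'$ follow $K_j$ until one of these martingales exceeds $\nu T$, and then output independent $Q$-blocks.

The output densities of $K_j'$ are the stopped martingales, so they are at most $\nu T/Q_{\min}$. They equal one whenever those of $K_j$ do. By the maximal inequality, stopping has probability at most $1/T$ under a constant schedule.

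*Choosing the direction.* Let $K'$ form the maximum likelihood estimate $\hat\jmath$ from the learning slots and run $K'_{\hat\jmath}$ on the body. For a frame schedule $\sigma$ with at most one switch, write the output law as $Q^T(y)(1+e_\sigma(y))$.

If the body is constant, then $e_\sigma=0$. Otherwise the learning slots contain no switch, and only a wrong estimate contributes to $e_\sigma$. Thus $|e_\sigma|\le e^{-c\sqrt T}\nu T/Q_{\min}$ for some $c>0$.

*Removing the remainder.* If $\sigma$ switches between body slots $i-1$ and $i$, put
$$\psi_\sigma(x)=\begin{cases}(1-g(x_{i-1}))\,g(x_i)&\text{for a switch from 0 to 1},\\ g(x_{i-1})\,(1-g(x_i))&\text{for a switch from 1 to 0}.\end{cases}$$
Its mean is one under $\sigma$ and zero under every other frame schedule with at most one switch. With $\zeta=1/T$, define
$$K''(y|x)=(1-\zeta)K'(y|x)+Q^T(y)\Big[\zeta-(1-\zeta)\sum_\sigma\psi_\sigma(x)e_\sigma(y)\Big].$$
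For large $T$ the bracket is nonnegative. Since each $e_\sigma$ has $Q^T$-mean zero, $K''$ is a kernel. Its output law is exactly $Q^T$ under every frame schedule with at most one switch.

The lookahead is unchanged. Indeed, the $Q^T$-conditional mean of $e_\sigma$ given the first $t$ output blocks vanishes unless the switch lies within the first $t+m$ input blocks. In that case $\psi_\sigma$ depends only on those blocks.

Use $K''$ independently in each frame, and output a fixed symbol in an incomplete last frame. This policy is perfectly private. Letting $n\to\infty$ and then $T\to\infty$ gives $s(L)\le s^*+\mu d_{\max}$.

As $L\to\infty$, the bound in Proposition 1(c) has exponent $(mD_{1/2}-6\log\Gamma)/(m+1)$. Since $\mathrm D_\tau\le\log\Gamma$, the bound in (d) has exponent at least
$$\frac{m\min\{\mathrm D_\tau(P_0\|P_1),\mathrm D_\tau(P_1\|P_0)\}-4(1-\tau)^{-1}\log\Gamma}{m+1}.$$
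Let $m\to\infty$, and then let $\tau\to1$. ∎

**Remark 3.** The frame length does not depend on $n$. The same policy is perfectly private over all schedules with at most one switch inside each frame.

**Corollary 1.** Let $E_L=-\frac1L\log(s(L)-s^*)$.

(a) If $s^*>s_{\min}$, then $D_{1/2}\le\liminf_L E_L\le\limsup_L E_L\le D_{\min}$.

(b) For every metric distortion, $E_L\to D_{\min}$.

(c) For every recoverable problem, $E_L\to D_{1/2}$. This includes $d(x,y)=|x-y|^p$ with $p>1$, when $\mathcal X,\mathcal Y\subset\mathbb R$ and $\mathcal Y$ contains $(x+x')/2$ for all $x,x'\in\mathcal X$.

*Proof.* By Theorems 2, 3 and 5 and Lemma 2, it remains only to show that the example in (c) is recoverable. Couple the inputs $U\sim P_0$ and $V\sim P_1$ of a feasible pair through their common output $Y$. Let $w$ be the optimal transport cost for $|u-v|^p$. Then
$$d_0(W_0)+d_1(W_1)\ge2^{1-p}\,\mathrm E|U-V|^p\ge2^{1-p}w.$$
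By strict convexity, equality holds exactly when $Y=(U+V)/2$ and the coupling is the monotone one. That choice has equal distortions under both hypotheses. It is therefore optimal in (2), and every optimal pair has this form. Distinct support points of the monotone coupling have distinct midpoints, so $Y$ determines $U$. ∎

## V. Application to Smart Meter Privacy Problem

### A. Privacy-Preserving Energy Management

In the smart meter model of [1], $X_i$ is the energy demand and $Y_i$ is the supply from the provider, with $\mathcal X\subseteq\mathcal Y\subset[0,\infty)$. A renewable source of rate $s$ supplies the difference. Thus $d(x,y)=x-y$, and every policy must satisfy $Y_i\le X_i$. The policies of Section IV do not obey this restriction, and it removes the benefit of lookahead entirely.

**Theorem 6.** In the smart meter model, for every $L$, and even if the MU knows the whole demand sequence in advance, the least rate permitting a vanishing advantage is
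$$\min\Big\{\max_jd_j(V):\ P_0V=P_1V,\ \ V(y|x)=0\text{ for }y>x\Big\}.$$
A memoryless hypothesis-unaware policy attains it with perfect privacy.

*Proof.* Applying an optimal $V$ in every slot proves achievability.

Conversely, let $V_i$ be the conditional law of $Y_i$ given $X_i$ when earlier demands have law $P_0$ and later ones have law $P_1$. It is supported on $y\le x$. The laws $P_0V_i$ and $P_1V_i$ are those of $Y_i$ under two schedules in $\mathcal S_n$. Each is therefore within the advantage of the law of $Y_i$ under either constant schedule.

Average over $i$ and take a subsequential limit $V$. Then $P_0V=P_1V$. Since $\mathrm E[X-Y]$ depends only on the marginals, (1) gives $d_j(V)\le s$ for both $j$. ∎

### B. Binary Demand Example

Let $\mathcal X=\{0,2\}$, $P_0(0)=0.2$ and $P_1(0)=0.75$, one of the settings in [1]. An aware MU needs the rate $2(0.75-0.2)=1.1$. By Theorem 6 and Remark 1, an unaware MU needs the rate $1.6$. This is the full mean demand under $h_0$, at which no energy is drawn from the provider.

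Suppose instead that the MU may alter the readings freely, with $\mathcal Y=\{0,1,2\}$ and $d=|x-y|^p$. For every $p\ge1$, we have $s^*=0.55$ and $s(0)=1$. Nevertheless, the gap closes with exponent $D_{\min}\approx0.666$ for $p=1$, and with exponent $D_{1/2}\approx0.362$ for every $p>1$.

## VI. Conclusions

Whenever privacy costs distortion, memory cannot replace knowledge of a hypothesis that may switch. Lookahead closes the gap exponentially fast. The exponent lies between the Rényi divergence of order $1/2$ and the smaller Kullback-Leibler divergence, and both values occur for standard distortion measures. Under the physical constraint of the smart meter model, lookahead does not help. We have not determined the exact exponent for problems that are neither metric nor recoverable.

## Appendix: Proof of Proposition 1

Here $x_t$ and $y_t$ denote blocks, with $y_t$ in the support of $Q$. Let $z_t=(x_{t+1},\dots,x_{t+m})$ and $\eta=b^{-3}$. All conditions of the form "$b$ large" depend only on $m,P_0,P_1$.

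The expectation $\mathrm E_1$ averages the input blocks under $P_1^b$, with the outputs held fixed. For $0\le i<b$, the expectation $\mathrm E^{k,i}$ averages $x_k$ under $P_0^i\times P_1^{b-i}$ and all later input blocks under $P_1^b$.

### A. The Uncorrected Policy

Define the $p$-value $\pi(z)=P_1^{mb}\{z':\imath(z')\le\imath(z)\}$. It satisfies $P_1^{mb}\{\pi\le a\}\le a$. Put
$$w_t=\frac{W(y_t|x_t)}{Q(y_t)},\qquad v_t=1+w_t,\qquad\bar u_t=\mathbf 1\{\pi(z_t)\le\varepsilon\}.$$

A *chain* is a nonempty set of block indices whose consecutive elements differ by at most $m$. For a chain $A$ with maximum $t$, let
$$\omega_A(y^{t-1})=\mathrm E_1\Big[\prod_{r\in A,\,r<t}v_r\prod_{r\in A,\,r<t-m}\bar u_r\Big].$$
Summing over all chains with maximum $t$, define
$$R_t=\sum_A\eta^{-|A|}\omega_A,\qquad u_t=\mathbf 1\{R_t\,\pi(z_t)\le\varepsilon\},\qquad\Delta_t=u_t(w_t-1).$$
The chain $\{t\}$ shows that $R_t\ge1$, so $u_t\le\bar u_t$.

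The kernel $Q(y_t)(1+\Delta_t)$ applies $W$ if $u_t=1$ and draws a fresh $Q$-block otherwise. Since $u_t$ depends on neither $x_t$ nor $y_t$, the term $\Delta_t$ has mean zero both over $x_t\sim P_0^b$ and over $y_t\sim Q$.

For every output sequence and every set $A$ of indices at least $k$, we claim that
$$\mathrm E^{k,i}\prod_{r\in A}|\Delta_r|\le\eta^{|A|}.\tag{5}$$
First let $A$ be a chain with maximum $t$. The product is at most the integrand of $\omega_A$ times $v_tu_t$. These three factors depend on disjoint sets of input blocks. Also $\mathrm E_1v_t\le2\Gamma^b$ and $\mathrm E_1u_t\le\varepsilon/R_t$. Hence
$$\mathrm E_1\prod_{r\in A}|\Delta_r|\le2\Gamma^b\varepsilon\,\omega_A/R_t\le\Gamma^{-b}\eta^{|A|}.$$
A general nonempty $A$ splits into maximal chains, which involve disjoint input blocks. Changing $\mathrm E_1$ to $\mathrm E^{k,i}$ costs a single factor of at most $\Gamma^b$. This proves (5).

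### B. The Corrections

For a block $x=(x(1),\dots,x(b))$ and $0\le i<b$, let $g_i(x)=g(x(i+1))-g(x(i))$, omitting the second term when $i=0$. For $0\le i'\le b$, its mean under $P_0^{i'}\times P_1^{b-i'}$ is $\mathbf 1\{i=i'\}$. Moreover, $\sum_i|g_i|\le G\triangleq2b\|g\|_\infty$.

Let $\chi(x)$ be the indicator that $\imath(x)$ is at least a fixed median of $\imath$ under $P_1^b$, divided by the probability of this event. Then $0\le\chi\le2$ and $\mathrm E_1\chi=1$. For $k\le t$, define
$$c_{k,t}=\Big(\sum_{i=0}^{b-1}g_i(x_k)\,a_{k,t,i}(y^t)\Big)\prod_{j=k+1}^{t+m}\chi(x_j),$$
with coefficients chosen below. This term has mean zero over $x_k\sim P_0^b$, and $\mathrm E^{k,i}c_{k,t}=a_{k,t,i}$.

If $\chi$ is nonzero on all blocks of $z_r$, then $\pi(z_r)\ge2^{-m}>\varepsilon$ for large $b$. Thus
$$c_{k,t}\ne0\quad\Longrightarrow\quad\bar u_r=0\ \text{ for all }k\le r\le t.\tag{6}$$

A *configuration* is a collection of disjoint pieces. A piece is either a *mark* $\{r\}$ with weight $\Delta_r$, or a *correction* $[k,t]$ with weight $c_{k,t}$. The weight of a configuration is the product of the weights of its pieces. A configuration is *connected* if the first index of each piece exceeds the last index of the preceding piece by at most $m$.

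Let $F_{k,t}$ be the total weight of all configurations within $[k,t]$, including the empty one, so that $F_{k,k-1}=1$. Let $C_{k,t}$ be the total weight of the connected configurations that begin at $k$ and end at $t$. Define, by induction on $t-k$,
$$a_{k,t,i}=-\mathrm E^{k,i}[C_{k,t}-c_{k,t}].\tag{7}$$
The right side involves only shorter corrections. By construction, $\mathrm E^{k,i}C_{k,t}=0$.

Every configuration splits uniquely into connected components, and different components involve disjoint input blocks. Grouping configurations by the endpoints of their components therefore gives
$$\mathrm E^{k,i}F_{k,t}=1.\tag{8}$$

Each $a_{k,t,i}$ has mean zero over $y_t\sim Q$. Indeed, in each term of (7), only the last piece depends on $y_t$. That piece is $\Delta_t$ or a shorter correction, so the claim follows by induction.

### C. The Size of the Corrections

Let $\bar a_{k,t}=\max_{i,y^t}|a_{k,t,i}(y^t)|$. Consider a correction $[k',t']$ in a configuration. The input blocks with indices from $k'+m$ to $t'$ occur in no other piece, so their $\chi$-factors integrate to one. Its remaining $\chi$-factors number at most $2m$, and each is at most 2.

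Together with (5), this bounds the expected absolute weight of a configuration by a product. Each mark contributes $\eta$, and each correction contributes $4^mG\bar a_{k',t'}$.

Put
$$\kappa_q=\max_k\sum_{t:\,1\le t-k+1\le q}8^{t-k+1}\bar a_{k,t}.$$
We show by induction that $\kappa_q\le9\eta$, starting from $\kappa_0=0$. In (7), the single mark contributes at most $8\eta$ to $\kappa_q$. Every other configuration has $j\ge2$ pieces, each shorter than $q$.

Distribute the factor $8^{t-k+1}$ among the pieces and the gaps between them. Summing over a piece with a given starting point gives at most $p=8\eta+9\cdot4^mG\eta=O(b^{-2})$. Summing over a gap gives at most $m8^m$. For large $b$, therefore,
$$\kappa_q\le8\eta+\sum_{j\ge2}p^j(m8^m)^{j-1}=8\eta+O(b^{-4})\le9\eta.$$
Since $G\eta\to0$, it follows for large $b$ that
$$|c_{k,t}|\le9\eta G\,2^{t-k+m}\,8^{-(t-k+1)}\le4^{-(t-k)-1}.\tag{9}$$

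### D. Validity and Perfect Privacy

Write $F_t=F_{1,t}$. Classifying configurations by the piece, if any, that covers $t$ gives
$$F_t=F_{t-1}(1+\Delta_t)+\sum_{k\le t}F_{k-1}c_{k,t}.\tag{10}$$
We prove by induction that $F_t\ge0$, and that $F_t\ge F_{t-1}/2$ whenever $\bar u_t=0$.

If $\bar u_t=1$, the sum in (10) vanishes by (6), and $1+\Delta_t\ge0$. If $\bar u_t=0$, then $\Delta_t=0$. For each $k$ with $c_{k,t}\neq0$, (6) and the induction hypothesis give $F_{k-1}\le2^{t-k}F_{t-1}$. By (9), the sum then has absolute value at most $F_{t-1}/2$. This completes the induction.

Averaging (10) over $y_t\sim Q$ gives $F_{t-1}$. Hence
$$K(y^t|x)=Q(y_1)\cdots Q(y_t)\,F_t$$
defines a consistent family of kernels, and it satisfies (a).

Classifying instead by the piece that covers $k$ gives
$$F_{k,t}=(1+\Delta_k)F_{k+1,t}+\sum_{r=k}^tc_{k,r}F_{r+1,t}.$$
The $F$-terms on the right do not involve $x_k$. Averaging over $x_k\sim P_0^b$ therefore turns $F_{k,t}$ into $F_{k+1,t}$.

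Suppose that the first 1 of the schedule is at position $i+1$ of block $k\le T$. Averaging the earlier blocks in order reduces $F_{1,T}$ to $F_{k,T}$. By (8), the output density with respect to $Q^T$ is then one. If the first $T$ blocks contain no 1, the same averaging ends at $F_{T+1,T}=1$. This proves (b).

### E. Distortion

Under the all-zero schedule, averaging $x_1,\dots,x_{t-1}$ reduces $F_t$ to $F_{t,t}=1+\Delta_t+c_{t,t}$. Thus $y^{t-1}\sim Q^{t-1}$, $x_t$ and $z_t$ are independent. When $u_t=1$, we have $c_{t,t}=0$ by (6), so $y_t$ is generated from $x_t$ by $W$. It suffices to bound $\Pr\{u_t=0\}$.

Let $A$ be a chain of size $j$ with maximum $t$. Each $v_r$ has mean 2 over $y_r\sim Q$. At least $j-m-1$ indicators $\bar u_r$ occur in $\omega_A$, and taking every $m$th one selects disjoint windows. Hence $\mathrm E_Q\,\omega_A\le2^j\varepsilon^{j/m-2}$.

There are at most $m^{j-1}$ such chains. For large $b$, their total contribution to $\mathrm E_QR_t$ is at most
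$$\varepsilon^{-2}\big(2m\varepsilon^{1/m}/\eta\big)^j\le\varepsilon^{-2}\varepsilon^{j/(2m)},\qquad\text{with }\varepsilon^{1/(2m)}\le\tfrac12.\tag{11}$$
Thus $\mathrm E_QR_t\le\varepsilon^{-2}$. For independent $Z_0\sim P_0^{mb}$ and $Z_1\sim P_1^{mb}$,
$$\mathrm E\,\pi(Z_0)=\Pr\{\imath(Z_1)\le\imath(Z_0)\}\le\mathrm E\,e^{(\imath(Z_0)-\imath(Z_1))/2}=e^{-mbD_{1/2}}.$$
Markov's inequality for $R_t\pi(z_t)$ now gives $\Pr\{u_t=0\}\le\varepsilon^{-3}e^{-mbD_{1/2}}$. This proves (c).

Finally, suppose that $P_1^bW\le3Q$. Then $\mathrm E_1v_r\le4$, so $\omega_A\le4^{|A|}$. Put $J=2m(m+2)$. Chains of size at most $J$ contribute at most $J(4m/\eta)^J$ to $R_t$. This is polynomial in $b$, and hence below $\varepsilon^{-1}-1$ for large $b$. By (11), the longer chains contribute at most $\varepsilon^m$ in expectation. Therefore $\Pr\{R_t>\varepsilon^{-1}\}\le\varepsilon^m$.

Outside this event, $u_t=0$ implies $\pi(z_t)>\varepsilon^2$. The Chernoff bound gives
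$$\pi(z)\le\exp\big\{(1-\tau)\big[\imath(z)-mb\,\mathrm D_\tau(P_1\|P_0)\big]\big\}.$$
Since $\mathrm E\,e^{\imath(Z_0)}=1$, Markov's inequality yields
$$\Pr\{\pi(Z_0)>\varepsilon^2\}\le\varepsilon^{-2/(1-\tau)}e^{-mb\mathrm D_\tau(P_1\|P_0)}.$$
This proves (d). ∎
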